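\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={5.7in,9.4in},centering]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand\H{\mathcal H}
\renewcommand\L{\mathcal L}
\newcommand\G{\mathcal G}
\newcommand\PL{\mathsf{PL}}
\newcommand\PD{\mathsf{PD}}
\newcommand\F{\mathsf F}
\newcommand\Z{\mathbb Z}
\newcommand\one{\mathbf 1}
\newcommand\eps{\varepsilon}
\newcommand\set[1]{\left\{#1\right\}}
\newcommand\ph[1]{\smallskip\noindent\texttt{#1}}
\newcommand\qef{\hfill$\triangleleft$}

\title{Maximality theorems for propositional primal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

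\begin{abstract}
Primal logic has a linear time decision procedure, but its rules look like one choice among many. We characterize it without mentioning any calculus.

Call a propositional logic finite-valued if it is determined by finitely many finite non-deterministic matrices. Let $\L$ be a finite-valued sublogic of classical logic that admits modus ponens. For the connectives $\top,\land,\lor,\to$, we prove that $\L$ is contained in primal logic or has a co-NP complete entailment problem. Thus, unless PTime${}={}$NP, primal logic is the strongest polynomial-time logic of this kind. If the truth tables may test whether the two arguments of a connective are the same formula, then the strongest logic is the one that Gurevich and Blass obtained by Flatting. If negation is added, there is still a strongest logic. It has four values and is decidable in linear time.

A second characterization needs no complexity assumption. For the connectives $\top,\land,\to$, primal logic is the strongest finite-valued sublogic of intuitionistic logic that admits modus ponens.
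\end{abstract}

\noindent\texttt{Keywords}: primal logic, non-deterministic matrices, linear time, constraint satisfaction

\section{Introduction}

Primal logic was introduced by Gurevich and Neeman \cite{GN} for reasoning about items of information. Its conjunction obeys the usual rules. Its implication obeys just two: modus ponens, and the rule that $B$ entails $A\to B$. Its disjunction, as in \cite{CG}, has introduction rules only. In return for this weakness, entailment is decidable in linear time.

Why these rules and no others? Gurevich and Blass \cite{GB} propose that primal logic is, at least roughly, the right logic of information, and they ask what theory can say in its favor. Their evidence is a transformation, Flatting, which removes hypothetical reasoning from intuitionistic natural deduction. For the connectives $\top,\land,\lor,\to$ it yields primal logic with two additions, the axiom $A\to A$ and the rule that $A\lor A$ entails $A$. As they point out, the outcome depends on the calculus that one starts with.

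One can also probe primal logic by adding principles to it. Full implication makes entailment polynomial-space complete \cite{GN}, full disjunction makes it co-NP complete \cite{BG}, and replacement of equivalents makes it intractable as well \cite{Lev}. Some other additions are affordable \cite{CG2,CGLM,LZ}. These results concern particular extensions, and they leave open whether primal logic is the best possible in any sense.

We show that it is, in the manner of Lindstr\"om's theorem on first-order logic. We list a few properties of primal logic and prove that it is the strongest logic that has them.

Three of the properties need no explanation: primal logic admits modus ponens, it is classically sound, and it is tractable. The fourth is that it has truth tables. The tables are non-deterministic in the sense of Avron and Lev \cite{AL}; for example, an implication between two false formulas may be either true or false. We call a logic \emph{finite-valued} if it is determined by finitely many finite systems of such tables. There is no bound on the number of values, and the values need not have any intended meaning.

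Let $\L$ be a finite-valued propositional logic that admits modus ponens. Our results are as follows.
\begin{enumerate}
\item Suppose that $\L$ is classically sound and its connectives are among $\top,\land,\lor,\to$. If $\L$ has even one entailment that primal logic lacks, then its entailment problem is co-NP complete.
\item Suppose instead that $\bot$ and $\neg$ are allowed too. Then the same holds with an explicit four-valued logic $\F$ in place of primal logic. Entailment in $\F$ is decidable in linear time, by unit propagation followed by one test of 2-satisfiability.
\item Suppose that $\L$ is intuitionistically sound and its connectives are among $\top,\land,\to$. Then $\L$ is contained in primal logic, whatever its complexity.
\end{enumerate}
Each result has a version in which the tables may treat a formula $B*B$ differently from a formula $B*C$ with $B\ne C$. In those versions of (1) and (3), primal logic acquires exactly the two additions produced by Flatting.

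So, within this class of logics and assuming PTime${}\ne{}$NP, polynomial time yields no entailments beyond those of a single linear time logic. Two truth values suffice without negation, and four suffice with it. The theorems fail if finite-valuedness or modus ponens is dropped. We do not treat quantifiers.

\ph{Earlier work.}
Two-valued non-deterministic semantics for variants of primal logic appear in \cite{BG,LZ,GB}. For two values, result (1) is close to Schaefer's classification \cite{Schaefer}, because the primal tables are the Horn closures of the classical ones. The difficulty is to bound all finite numbers of values at once. Three-valued tables for unit propagation are due to Crawford and Etherington \cite{CE} and were developed by D'Agostino \cite{DA}; our four-valued tables refine theirs.

G\"odel \cite{Godel} used finite chains and the pigeonhole principle to show that intuitionistic logic has no finite deterministic matrix. It has no finite non-deterministic matrix either; see \cite[\S1]{Leme}. Result (3) determines how much of the logic can be kept. Its proof uses G\"odel's chains together with Ramsey's theorem. Finite-valued approximation from above is studied in \cite{BZ}.

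Results (1) and (2) rest on the cyclic polymorphism theorem of Barto and Kozik \cite{BK}. The idea of applying a cyclic polymorphism to shifted intervals comes from work of Barto and Asimi on promise constraint satisfaction \cite{Barto,AB}. That theory does not apply directly to entailment. In a set of formulas, each subformula has exactly one definition, and two subformulas with the same definition must get the same value. Most of our work goes into overcoming these restrictions. The device for the second one is akin to the random sparsification of Feder and Vardi \cite{FV}.

\smallskip
In \S\ref{s:prelim} we fix terminology. In \S\ref{s:logics} we define the extremal logics and give the linear time algorithm. Result (3) is proved in \S\ref{s:int}. The technical core is \S\ref{s:covers}, and results (1) and (2) follow in \S\ref{s:class}. In \S\ref{s:disc} we examine the hypotheses.

\section{Preliminaries}\label{s:prelim}

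\subsection{Formulas and entailment}

A \emph{vocabulary} is a subset of $\set{\top,\bot,\neg,\land,\lor,\to}$ that contains $\to$. It is \emph{positive} if it contains neither $\bot$ nor $\neg$. Formulas are built from an infinite supply of propositional variables by the connectives of a fixed vocabulary. The symbol $*$ ranges over its binary connectives.

A \emph{logic} is a reflexive, monotone and transitive relation $\H\vdash Q$ between finite sets of formulas and formulas, closed under substitution. We write $\L\subseteq\L'$, and call $\L$ a \emph{sublogic} of $\L'$, if every entailment of $\L$ holds in $\L'$. A logic \emph{admits modus ponens} if $A$ and $A\to B$ always entail $B$. Its \emph{entailment problem} is to decide, given $\H$ and $Q$, whether $\H\vdash Q$. All reductions are polynomial-time many-one reductions. Linear time refers to the computation model of \cite[\S5]{CG}, in which equal subformulas of the input can be identified in linear time.

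\subsection{Matrices}

\begin{definition}
A \emph{matrix} consists of a finite nonempty set $V$ of values, a subset of \emph{designated} values, and a table for each connective. The table of a $k$-ary connective assigns a nonempty subset of $V$ to every $k$-tuple of values. We write $a*b$ for an entry of a binary table.

A \emph{valuation} $v$ assigns values to all formulas in accordance with the tables. Thus $v(B*C)\in v(B)*v(C)$, and similarly for $\top,\bot,\neg$.

A finite family of matrices \emph{determines} the logic in which $\H\vdash Q$ if every valuation, in any of the matrices, that designates all members of $\H$ also designates $Q$. Such a logic is \emph{finite-valued}. \qef
\end{definition}

\begin{definition}
A \emph{matrix with diagonal} has, in addition, a nonempty set $\Delta_*(a)\subseteq a*a$ for every binary connective $*$ and value $a$. Its valuations must also satisfy $v(B*B)\in\Delta_*(v(B))$. A logic determined by finitely many such matrices is \emph{finite-valued with diagonal}. \qef
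\end{definition}

We treat the two notions in parallel and speak of the \emph{plain case} and the \emph{diagonal case}.

Since the entries are nonempty, an assignment that obeys the tables on a set of formulas closed under subformulas extends to a valuation. We use this fact tacitly. It implies that the entailment problem is in co-NP in both cases.

\subsection{Constraint satisfaction}

For a finite relational structure $T$, the problem $\mathrm{CSP}(T)$ asks whether a given finite structure has a homomorphism to $T$. A $p$-ary \emph{polymorphism} of $T$ is a homomorphism $c\colon T^p\to T$. It is \emph{cyclic} if $c(x_1,x_2,\dots,x_p)=c(x_2,\dots,x_p,x_1)$ for all arguments.

\begin{theorem}[\cite{BJK,BK}; see {\cite[Theorem~14]{AB}}]\label{t:bk}
If $\mathrm{CSP}(T)$ is not NP-complete, then $T$ has a cyclic polymorphism of every prime arity $p>|T|$.
\end{theorem}

\section{The extremal logics}\label{s:logics}

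\subsection{Primal logic}

Let the vocabulary be positive. \emph{Primal logic} $\PL$ is given by those of the following rules that belong to the vocabulary.
\[
\top\qquad \frac{A\quad B}{A\land B}\qquad \frac{A\land B}{A}\qquad\frac{A\land B}{B}\qquad
\frac{A}{A\lor B}\qquad\frac{B}{A\lor B}
\]
\[
\frac{B}{A\to B}\qquad\frac{A\quad A\to B}{B}
\]
The logic $\PL^=$ also has the axiom $A\to A$ and the rule that infers $A$ from $A\lor A$. It is the positive propositional part of the calculus obtained by Flatting \cite[\S4]{GB}.

The \emph{primal matrix} has values $0$ and $1$, with $1$ designated. Its tables are classical except that
\[ 0\lor0=\set{0,1}\quad\text{and}\quad 0\to0=\set{0,1}. \]
In the diagonal case we add $\Delta_\land(a)=\Delta_\lor(a)=\set a$ and $\Delta_\to(a)=\set1$. This gives the propositional part of the override semantics of \cite[\S7]{GB}.

The primal matrix determines $\PL$, and with the diagonal it determines $\PL^=$. Indeed, the rules preserve the value $1$, and the characteristic function of the set of consequences of any $\H$ is a valuation.

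\subsection{A four-valued logic}

Now let the vocabulary be arbitrary. Imagine three possible worlds, and record for each formula only the number of worlds where it holds.

\begin{definition}
The \emph{counting matrix} has values $0,1,2,3$, with $3$ designated. Writing $[i,j]$ for an interval of integers, its tables are $\top=\set3$, $\bot=\set0$, $\neg a=\set{3-a}$, and
\begin{align*}
a\land b&=[\max(0,a+b-3),\ \min(a,b)],\\
a\lor b&=[\max(a,b),\ \min(3,a+b)],\\
a\to b&=[\max(3-a,b),\ \min(3,3-a+b)].
\end{align*}
It determines the logic $\F$. With $\Delta_\land(a)=\Delta_\lor(a)=\set a$ and $\Delta_\to(a)=\set3$, it determines the logic $\F^=$. \qef
\end{definition}

\begin{lemma}\label{l:pos}
$\F$ and $\F^=$ admit modus ponens and are sublogics of classical logic. If the vocabulary is positive, then $\F=\PL$ and $\F^==\PL^=$.
\end{lemma}

\begin{proof}
We have $3\to b=\set b$, and the tables are classical on $\set{0,3}$. This proves the first claim.

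Let the vocabulary be positive. Replacing $3$ by $1$ and the other values by $0$ turns a counting valuation into a primal one. Conversely, replacing $1$ by $3$ and $0$ by $2$ turns a primal valuation into a counting one, because $2\in2\land2$ and $2\lor2=2\to2=\set{2,3}$. Both replacements respect the diagonal tables and do not change which formulas are designated.
\end{proof}

\subsection{Linear time}

Let $S$ be the set of subformulas of $\H\cup\set Q$. A \emph{literal} is a formula $A\in S$ or its formal opposite $-A$. A \emph{clause} is a list of literals, possibly with repetitions. Associate the usual defining clauses with each compound $A\in S$:
\[
\begin{array}{ll}
A=B\land C: & (-A,B),\ (-A,C),\ (A,-B,-C);\\
A=B\lor C: & (A,-B),\ (A,-C),\ (-A,B,C);\\
A=B\to C: & (A,B),\ (A,-C),\ (-A,-B,C);\\
A=\neg B: & (A,B),\ (-A,-B).
\end{array}
\]
Add $(\top)$ and $(-\bot)$ if these constants occur, and add $(A)$ for each $A\in\H$. In the diagonal case, use instead the clauses $(-A,B),(A,-B)$ when $A$ is $B\land B$ or $B\lor B$, and the clause $(A)$ when $A$ is $B\to B$.

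Given $v\colon S\to[0,3]$, put $v(-A)=3-v(A)$. By inspection of the tables, $v$ obeys them and designates $\H$ if and only if
\begin{equation}\label{e:sum}
\text{the values of the entries of every clause sum to at least }3.
\end{equation}

\emph{Unit propagation} computes the least set of \emph{forced} literals with the following property: if all entries of a clause but one are opposites of forced literals, then the remaining entry is forced. A \emph{conflict} is a pair of opposite forced literals. A literal is \emph{open} if neither it nor its opposite is forced. For every clause with no forced entry and exactly two open entries, take the disjunction of these two entries. The conjunction of these disjunctions is the \emph{residue}.

\begin{proposition}\label{p:lin}
$\H$ entails $Q$ in $\F$ if and only if there is a conflict, or the residue is unsatisfiable, or $Q$ is forced. The same holds for $\F^=$. Both entailment problems are decidable in linear time.
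\end{proposition}

\begin{proof}
Suppose that $v$ satisfies \eqref{e:sum}. By induction, every forced literal has value $3$, so there is no conflict. Declaring a literal true when its value is at least $2$ satisfies the residue. This proves the if implication.

Suppose that there is no conflict and that some assignment satisfies the residue. Give value $3$ to the forced literals and $0$ to their opposites. Give an open literal value $2$ if it is true and $1$ if it is false. A clause with no forced entry has at least two open entries, and if it has exactly two then one of them is true. So \eqref{e:sum} holds, and $Q$ is designated only if it is forced.

There are linearly many clauses, each of length at most three. Unit propagation takes linear time, and so does 2-satisfiability \cite{APT}.
\end{proof}

\section{Sublogics of intuitionistic logic}\label{s:int}

In this section the vocabulary is positive. Change the primal matrix by putting $0\lor0=\set0$. Call the resulting logic $\PD$, or $\PD^=$ in the diagonal case. Thus $\PD$ is primal logic with full disjunction, studied in \cite{BG}. If $\lor$ is absent, then $\PD=\PL$ and $\PD^==\PL^=$.

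Both $\PD$ and $\PD^=$ are sublogics of intuitionistic logic, because truth at a node of a Kripke model is a valuation.

\begin{theorem}[Intuitionistic maximality theorem]\label{t:int}
Let $\L$ be a sublogic of intuitionistic logic, in a positive vocabulary, that admits modus ponens. If $\L$ is finite-valued then $\L\subseteq\PD$. If $\L$ is finite-valued with diagonal then $\L\subseteq\PD^=$.
\end{theorem}

\begin{proof}
Let $w$ be a valuation for $\PD$, respectively $\PD^=$, that designates $\H$ but not $Q$. Let $S$ be the set of subformulas of $\H\cup\set Q$. We show that $\H$ does not entail $Q$ in $\L$.

Take variables $y,q,x_0,x_1,\dots$. For each $A\in S$ we define a number $k_A$ and, for every set $I$ of $k_A$ natural numbers, a formula $A[I]$.
\begin{itemize}
\item If $A=\top$, then $k_A=0$ and $A[\emptyset]=\top$.
\item If $A$ is a variable with $w(A)=1$, then $k_A=0$ and $A[\emptyset]=y$.
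\item If $A$ is a variable with $w(A)=0$, then $k_A=1$ and $A[\set i]=x_i$.
\item In the diagonal case, if $A=B*B$, then $k_A=k_B$ and $A[I]=B[I]*B[I]$.
\item For any other $A=B*C$, put $k_A=k_B+k_C$ and $A[I]=B[J]*C[I-J]$. Here $J$ comprises the $k_B$ smallest members of $I$ if $w(A)=1$, and the $k_B$ largest if $w(A)=0$.
\end{itemize}

Let $N$ be large, and let $I$ range over subsets of $\set{0,\dots,N-1}$. Consider the Heyting algebra $0<1<\dots<N<\infty$. In it, $\land$ is minimum, $\lor$ is maximum, and $a\to b$ is $\infty$ if $a\le b$ and $b$ otherwise. Interpret $x_i$ as $i$, $q$ as $N$, and $y$ as $\infty$.

We claim that $A[I]$ evaluates to $\infty$ if $w(A)=1$, and to a member of $I$ if $w(A)=0$. Use induction on $A$. The only case that is not immediate is that of $A=B\to C$ in the last clause, with $w(B)=w(C)=0$. By the choice of $J$, the antecedent is then smaller than the consequent if $w(A)=1$ and larger if $w(A)=0$, as required.

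Let $\H'$ comprise all formulas $A[I]$ with $A\in\H$ and all formulas $Q[I]\to q$. They evaluate to $\infty$ while $q$ does not. So $\H'$ does not entail $q$ intuitionistically, and hence not in $\L$. Choose a valuation $v$, in a matrix for $\L$, that designates $\H'$ but not $q$. By modus ponens, $v$ designates no $Q[I]$.

For each $A\in S$, color the sets $I$ of size $k_A$ by $v(A[I])$. The number of colors is bounded independently of $N$. By Ramsey's theorem, if $N$ is large enough, some set $W$ of size $\max_A k_A$ is homogeneous for all these colorings. Let $f(A)$ be the common value of $v(A[I])$ for $I\subseteq W$.

If $A=B*C$ and $I\subseteq W$, then $v$ gives the immediate subformulas of $A[I]$ the values $f(B)$ and $f(C)$. In the diagonal case these subformulas coincide when $B=C$. Hence $f$ obeys the tables on $S$. It designates $\H$ but not $Q$.
\end{proof}

\section{Covers}\label{s:covers}

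In this section the vocabulary is arbitrary. We fix a sublogic $\L$ of classical logic that admits modus ponens, together with a finite family of matrices that determines it. We also fix $\H$ and $Q$ such that $\H$ entails $Q$ in $\L$ but not in $\F$; in the diagonal case, read $\F^=$ for $\F$.

The plan is to wire together many copies of the subformulas of this one entailment. We call the resulting circuits covers. The entailment problem for $\L$ can express whether a cover has a solution, and in \S\ref{s:class} that question will turn out to be NP-hard.

\subsection{Covers and their solutions}

Let $q$ be a new variable, and put
\[ \G=\H\cup\set{Q\to(Q\to(Q\to q))}. \]

\begin{lemma}\label{l:norm}
$\G$ entails $q$ in $\L$. There is a counting valuation $w$ that gives value $3$ to all members of $\G$ and value $0$ to $q$.
\end{lemma}

\begin{proof}
The first claim holds by modus ponens. For the second, start with a counting valuation of the subformulas of $\H\cup\set Q$ that designates $\H$ but not $Q$, and put $w(q)=0$. Give the three new implications, from the inside out, the values $3,3,3$ if $w(Q)=0$, the values $2,3,3$ if $w(Q)=1$, and the values $1,2,3$ if $w(Q)=2$.
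\end{proof}

Fix this $w$, and let $S$ be the set of subformulas of $\G$. We divide $S$ into three classes.
\begin{itemize}
\item A formula is \emph{constant} if it has no variables other than $q$.
\item A nonconstant formula is \emph{unary} if it is $\neg B$, or it is $B*C$ with one of $B,C$ constant, or we are in the diagonal case and it is $B*B$. Its nonconstant immediate subformula is its \emph{argument}.
\item The remaining formulas are \emph{basic}. Each is a variable other than $q$ or has the form $B*C$ with $B$ and $C$ nonconstant.
\end{itemize}
The \emph{base} of a basic formula is the formula itself. The base of a unary formula is the base of its argument.

\begin{definition}
A \emph{cover} $X$ consists of disjoint finite sets $X_A$, one for each basic $A$, and maps
\[ l\colon X_A\to X_B,\qquad r\colon X_A\to X_C\qquad\text{for each basic }A=B*C. \]
Here and below, if $B$ is unary then $X_B$ means the set attached to the base of $B$.

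A \emph{homomorphism} from $X$ to a cover $Y$ maps each $X_A$ into $Y_A$ and commutes with $l$ and $r$. We write $X\preceq Y$ if there is one. The cover in which every $X_A$ is a singleton is denoted by $\one$. \qef
\end{definition}

\begin{definition}
A \emph{setting} $\theta$ consists of one of the matrices for $\L$ and an assignment of its values to the constant formulas in $S$. The assignment must obey the tables, designate the constant members of $\G$, and not designate $q$.

A \emph{$\theta$-solution} of a cover $X$ assigns a value $v_A(x)$ of that matrix to each nonconstant $A\in S$ and each $x\in X_A$, subject to three conditions.
\begin{enumerate}
\item[(S1)] If $A=B*C$ is basic, then $v_A(x)\in v_B(lx)*v_C(rx)$.
\item[(S2)] If $A$ is unary with argument $B$, then $v_A(x)$ is a value that the tables allow for $A$ when $B$ has value $v_B(x)$ and the constant formulas have their values in $\theta$. For $A=B*B$ this refers to the diagonal table.
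\item[(S3)] If $A\in\G$, then $v_A(x)$ is designated.
\end{enumerate}
A cover is \emph{solvable} if it has a $\theta$-solution for some $\theta$. \qef
\end{definition}

A solution of $\one$, together with its setting, would give a valuation that designates $\G$ but not $q$. By Lemma~\ref{l:norm},
\begin{equation}\label{e:one}
\one\text{ is not solvable.}
\end{equation}

\subsection{Cyclic covers}

A cover is \emph{cyclic of order $p$} if every $X_A$ is a copy of $\Z_p$ and all maps $l,r$ are translations.

\begin{lemma}\label{l:cyclic}
For every odd $p\ge3$ there is a solvable cyclic cover of order $p$.
\end{lemma}

\begin{proof}
An \emph{arc} of length $k$, where $0\le k\le p$, is a translate of $\set{0,\dots,k-1}$ in $\Z_p$. The connectives act on subsets of $\Z_p$ as Boolean operations. Put
\[ \hat0=0,\qquad\hat1=(p-1)/2,\qquad\hat2=(p+1)/2,\qquad\hat3=p. \]

\ph{Claim.} If $c\in a*b$ in the counting matrix, then there are arcs $U,W$ of lengths $\hat a,\hat b$ such that $U*W$ is an arc of length $\hat c$.

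\smallskip
The complement of an arc of length $\hat a$ is an arc of length $\widehat{3-a}$, and the tables for $\lor$ and $\to$ arise from the table for $\land$ by De Morgan's laws. So it suffices to treat $\land$. We have
\[ \hat a+\hat b-p\le\hat c\le\min(\hat a,\hat b). \]
The second inequality is clear. The first is an equality if $a$ or $b$ is $3$, is trivial if $a+b\le3$, and says $1\le\hat c$ if $a=b=2$, in which case $c\ge1$. Now take $U=[0,\hat a-1]$ and $W=[\hat a-\hat c,\ \hat a-\hat c+\hat b-1]$. Both lie within $[0,p-1]$, and their intersection is $[\hat a-\hat c,\hat a-1]$. This proves the claim.

\smallskip
By induction on $A\in S$, we define an arc $\beta(A)$ of length $\widehat{w(A)}$, and with it the maps of the cover. A constant formula has value $3$ or $0$ under $w$, according to its classical truth value when $q$ is false. Its arc is $\Z_p$ or $\emptyset$. For a basic variable take any arc of the right length.

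If $A$ is unary with argument $B$, apply the main connective of $A$ to the arcs of its immediate subformulas. The result is $\beta(B)$, its complement, $\emptyset$, or $\Z_p$. Correspondingly the tables force $w(A)$ to be $w(B)$, $3-w(B)$, $0$, or $3$, so the length is right.

If $A=B*C$ is basic, the claim provides $s,t\in\Z_p$ such that
\[ \beta(A)=(\beta(B)-s)*(\beta(C)-t) \]
is an arc of the right length. Put $l(i)=i+s$ and $r(i)=i+t$ on $X_A=\Z_p$.

It remains to solve this cover. Take a variable $y\ne q$ and define formulas $A^i$ for $A\in S$ and $i\in\Z_p$. If $A$ is constant, $A^i=A$. If $A$ is a basic variable, $A^i$ is $y$ when $i\in\beta(A)$ and is $q$ otherwise. If $A$ is unary, $A^i$ results from replacing its argument $B$ by $B^i$. If $A=B*C$ is basic, $A^i=B^{l(i)}*C^{r(i)}$.

Make $y$ true and $q$ false. By induction, $A^i$ is classically true exactly when $i\in\beta(A)$. For $A\in\G$ we have $\beta(A)=\Z_p$. So the formulas $A^i$ with $A\in\G$ do not entail $q$ classically, and hence not in $\L$. Let $v$ be a valuation, in a matrix for $\L$, that designates them but not $q$. Its restriction to the constant formulas gives a setting $\theta$, and $v_A(i)=v(A^i)$ is a $\theta$-solution.
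\end{proof}

\subsection{From covers to entailment}

We cannot translate a cover into formulas one element at a time. Two elements of $X_A$ with the same images under $l$ and $r$ would become the same formula, although a solution may give them different values. Instead we represent each element by many formulas. Different elements use disjoint sets of pairs of subformulas, and each of these sets meets every large rectangle. The following standard incidence estimate provides such sets.

\begin{lemma}\label{l:mix}
Let $m$ be prime, $d,d'\ge2$, $j\in\Z_m$, and
\[ E=\set{(b,c)\in\Z_m^d\times\Z_m^{d'}:\ b_1c_1+b_2+c_2=j}. \]
If $Y\subseteq\Z_m^d$ and $Y'\subseteq\Z_m^{d'}$ have densities $\delta$ and $\delta'$, then $E\cap(Y\times Y')$ has density at least $\delta\delta'-m^{-1/2}$ in $E$.
\end{lemma}

\begin{proof}
Let $f(b_1,b_2)$ be the proportion of the vectors starting with $b_1,b_2$ that lie in $Y$. Define $g(c_1,c_2)$ similarly for $Y'$. Choose $(c_1,c_2)$ uniformly at random, and put
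\[ R=\frac1m\sum_{u\in\Z_m}f(u,\ j-uc_1-c_2). \]
The density in question is $\mathbb E[gR]$. The $m$ random variables $j-uc_1-c_2$ are uniform and pairwise independent. Hence $R$ has mean $\delta$ and variance at most $1/m$. Since $0\le g\le1$,
\[ \mathbb E[gR]\ge\delta\,\mathbb E[g]-\mathbb E|R-\delta|\ge\delta\delta'-m^{-1/2}. \qedhere \]
\end{proof}

\begin{lemma}[Translation lemma]\label{l:trans}
Given a cover $X$, one can construct in polynomial time a set $\G_X$ of formulas such that $X$ is solvable if and only if $\G_X$ does not entail $q$ in $\L$.
\end{lemma}

\begin{proof}
Let $K$ be the maximum of $|V|^{|S|}$ over the matrices for $\L$. For nonconstant $A\in S$ define numbers $d_A$ and $\eps_A$, which do not depend on $X$. For a variable, $d_A=2$ and $\eps_A=1/K$. A unary formula inherits the numbers of its argument. For basic $A=B*C$,
\[ d_A=d_B+d_C-1\quad\text{and}\quad\eps_A=\eps_B\eps_C/(2K). \]

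\ph{Construction.}
Let $X$ have $n$ elements. Find the least prime $m\ge n$ such that $m^{-1/2}\le\eps_A$ for all $A$; then $m=O(n)$. Label the elements $x$ of $X$ with distinct residues $j(x)\in\Z_m$.

For basic $A$ and $x\in X_A$, we define a set $E_x$ and identify it with $\Z_m^{d_A}$. If $A$ is a variable, $E_x=\Z_m^2$. If $A=B*C$,
\[ E_x=\set{(b,c)\in E_{lx}\times E_{rx}:\ b_1c_1+b_2+c_2=j(x)}, \]
and the identification consists in dropping the coordinate $c_2$.

For nonconstant $A\in S$, $x\in X_A$ and $e\in E_x$, define a formula $A[x,e]$.
\begin{itemize}
\item If $A$ is a variable, $A[x,e]$ is a new variable indexed by $A,x,e$.
\item If $A$ is unary, $A[x,e]$ results from replacing its argument $B$ by $B[x,e]$.
\item If $A=B*C$ is basic and $e=(b,c)$, then $A[x,e]=B[lx,b]*C[rx,c]$.
\end{itemize}
Let $\G_X$ comprise the constant members of $\G$ and all formulas $A[x,e]$ with $A\in\G$. As $S$ and the exponents $d_A$ are fixed, the construction takes polynomial time.

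The formula $A[x,e]$ determines $A$, $x$ and $e$. Indeed, $A$ is recovered by replacing each new variable with the variable it came from. The pair $x,e$ is recovered by induction on $A$. In the basic compound case, the immediate subformulas determine $b$ and $c$, and these determine $j(x)$ and so $x$. Notice also that, in the diagonal case, $A[x,e]$ has the form $B'*B'$ exactly when $A$ has the form $B*B$.

\ph{From a solution to a valuation.}
Suppose that $X$ has a $\theta$-solution. Give $A[x,e]$ the value $v_A(x)$, and give the constant formulas their values in $\theta$. By the preceding paragraph and (S1)--(S2), this assignment is well defined and obeys the tables. Its domain is closed under subformulas. It designates $\G_X$ but not $q$.

\ph{From a valuation to a solution.}
Suppose that a valuation $v$, in a matrix for $\L$, designates $\G_X$ but not $q$. Its restriction to the constant formulas gives a setting $\theta$. By induction on basic $A$, we choose for every $x\in X_A$ a set $Y_x\subseteq E_x$ of density at least $\eps_A$ such that
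\begin{enumerate}
\item[(a)] for every $A'$ with base $A$, the value $v(A'[x,e])$ is the same for all $e\in Y_x$, and
\item[(b)] $Y_x\subseteq Y_{lx}\times Y_{rx}$ if $A$ is not a variable.
\end{enumerate}
The tuple of values in (a) divides $E_x$ into at most $K$ classes. If $A$ is a variable, take a largest class. If $A=B*C$, then by Lemma~\ref{l:mix} the set $E_x\cap(Y_{lx}\times Y_{rx})$ has density at least
\[ \eps_B\eps_C-m^{-1/2}\ge\eps_B\eps_C/2=K\eps_A \]
in $E_x$. Take its largest intersection with a class.

Let $v_{A'}(x)$ be the common value in (a). To verify (S1)--(S3) at $x$, pick any $e\in Y_x$. Conditions (S2) and (S3) hold because $v$ obeys the tables and designates $\G_X$. For (S1), write $e=(b,c)$. By (b), the formulas $B[lx,b]$ and $C[rx,c]$ have values $v_B(lx)$ and $v_C(rx)$. Hence $v_A(x)\in v_B(lx)*v_C(rx)$.
\end{proof}

\section{Sublogics of classical logic}\label{s:class}

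The next two lemmas retain the assumptions and notation of \S\ref{s:covers}.

\begin{lemma}\label{l:template}
For every setting $\theta$ there is a cover $T^\theta$ such that a cover $X$ has a $\theta$-solution if and only if $X\preceq T^\theta$.
\end{lemma}

\begin{proof}
We construct $T=T^\theta$, together with a $\theta$-solution of it, by induction on basic $A$. Let $f$ range over assignments of values to the formulas with base $A$. A \emph{candidate} $x$ for $T_A$ is such an $f$ if $A$ is a variable. If $A=B*C$, it is a triple $(f,s,t)$ with $s\in T_B$ and $t\in T_C$, and we put $lx=s$ and $rx=t$. In both cases put $v_{A'}(x)=f(A')$ for all $A'$ with base $A$. Let $T_A$ comprise the candidates at which (S1)--(S3) hold for all formulas with base $A$.

Composing this solution with a homomorphism from $X$ to $T$ gives a $\theta$-solution of $X$. Conversely, given a $\theta$-solution of $X$ and $x\in X_A$, let $f_x$ list the values at $x$ of the formulas with base $A$. Put $h(x)=f_x$ if $A$ is a variable, and $h(x)=(f_x,h(lx),h(rx))$ otherwise. Then $h$ is a homomorphism from $X$ to $T$.
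\end{proof}

\begin{lemma}\label{l:hard}
It is NP-hard to decide whether a given cover is solvable.
\end{lemma}

\begin{proof}
There are finitely many settings. Choose an odd prime $p$ larger than the number of elements of every $T^\theta$. By Lemma~\ref{l:cyclic}, there is a solvable cyclic cover $Z$ of order $p$. Among the covers $T^\theta$ with $Z\preceq T^\theta$, choose one, $T$, that is maximal in the preorder $\preceq$. Thus $T\preceq T^\eta$ implies $T^\eta\preceq T$ for every setting $\eta$.

For every cover $X$,
\begin{equation}\label{e:union}
X\preceq T\quad\text{if and only if the disjoint union }X\sqcup T\text{ is solvable.}
\end{equation}
The only-if implication follows from Lemma~\ref{l:template}. Conversely, if $X\sqcup T\preceq T^\eta$, then $T\preceq T^\eta$, and so $X\preceq T^\eta\preceq T$.

View $T$ as a relational structure. Its universe is the union of the sets $T_A$. Its relations are these sets and, for each basic compound $A$, the graphs of $l$ and $r$ on $T_A$.

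Suppose that $T$ has a cyclic polymorphism $c$ of arity $p$. Take a homomorphism from $Z$ to $T$, with components $h_A\colon\Z_p\to T_A$, and put
\[ z_A=c\big(h_A(0),h_A(1),\dots,h_A(p-1)\big)\in T_A. \]
Let $A=B*C$ be basic, with $l(i)=i+s$ in $Z$. Since $c$ preserves the graph of $l$ and is cyclic,
\[ l(z_A)=c\big(h_B(s),h_B(1+s),\dots,h_B(p-1+s)\big)=z_B. \]
Similarly $r(z_A)=z_C$. Hence $\one\preceq T$, which contradicts \eqref{e:one}. So there is no such $c$, and $\mathrm{CSP}(T)$ is NP-complete by Theorem~\ref{t:bk}.

In view of \eqref{e:union}, it remains to convert an instance of $\mathrm{CSP}(T)$ into an equivalent cover. Every occurrence of an element in a relation prescribes the set $T_A$ to which it must be mapped; call $A$ its sort. If some element has two sorts, the instance is negative, and we output $\one$. Otherwise discard the elements that have no sort. As long as some element has two $l$-successors or two $r$-successors, identify these two successors. Finally, supply every missing successor of an element of compound sort as a new element, and continue with the new elements down to the variables. This adds boundedly many elements for each old one.

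The result is a cover, and it is computed in polynomial time. Since $l$ and $r$ are total functions on each compound sort of $T$, none of these steps affects the existence of a homomorphism to $T$.
\end{proof}

\begin{theorem}[Classical maximality theorem]\label{t:main}
Let $\L$ be a sublogic of classical logic that admits modus ponens.
\begin{enumerate}
\item If $\L$ is finite-valued, then $\L\subseteq\F$ or the entailment problem for $\L$ is co-NP complete.
\item If $\L$ is finite-valued with diagonal, then $\L\subseteq\F^=$ or the entailment problem for $\L$ is co-NP complete.
\end{enumerate}
If the vocabulary is positive, then $\F$ and $\F^=$ may be replaced with $\PL$ and $\PL^=$.
\end{theorem}

\begin{proof}
If the inclusion fails, we are in the situation of \S\ref{s:covers}. By Lemmas~\ref{l:hard} and~\ref{l:trans}, the entailment problem is co-NP hard, and we know that it is in co-NP. The last claim is Lemma~\ref{l:pos}.
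\end{proof}

\begin{corollary}
Assume PTime${}\ne{}$NP. Consider the finite-valued sublogics of classical logic that admit modus ponens and have a polynomial-time entailment problem.
\begin{enumerate}
\item There is a greatest such logic, and it is decidable in linear time. It is $\F$, which is primal logic if the vocabulary is positive.
\item If a classically satisfiable $\H$ entails $Q$ in any such logic, then unit propagation forces $Q$.
\end{enumerate}
The same holds in the diagonal case, with $\F^=$ and $\PL^=$.
\end{corollary}

\begin{proof}
Combine the theorem with Lemma~\ref{l:pos} and Proposition~\ref{p:lin}. For (2), a classical model of $\H$ gives an assignment satisfying \eqref{e:sum}, so there is no conflict and the residue is satisfiable.
\end{proof}

\begin{corollary}
Let $\L$ be a finite-valued sublogic of classical logic that admits modus ponens. The entailment problem for $\L$ is co-NP complete if $\L$ admits any one of
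\[ A\to A,\qquad\frac{A\to B\quad B\to C}{A\to C},\qquad\frac{A\lor B}{B\lor A},\qquad\frac{(A\land B)\to C}{(B\land A)\to C}. \]
\end{corollary}

\begin{proof}
Take $A,B,C$ to be distinct variables of value $2$ in the counting matrix, and give both conjunctions value $2$. The tables allow value $3$ for the premises and value $2$ for the conclusion. So none of the four principles holds in $\F$.
\end{proof}

\section{Discussion}\label{s:disc}

\ph{Finite-valuedness.}
Primal logic with transitivity of implication is decidable in quadratic time \cite{CG2}. So both maximality theorems need some restriction on the semantics. In fact, without one there is no strongest tractable logic to look for.

\begin{proposition}
Let $\mathcal K$ be classical or intuitionistic logic in a positive vocabulary. There is a polynomial-time logic $\L'$, with $\PL\subseteq\L'\subseteq\mathcal K$, such that every logic containing both $\L'$ and $\PL^=$ contains $\mathcal K$.
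\end{proposition}

\begin{proof}
Axiomatize $\mathcal K$ by modus ponens and finitely many axiom schemas. Let $\L'$ extend $\PL$ with the rule that infers $A$ from $A\to A$ whenever $A$ is an instance of one of the schemas. Together with the axiom $A\to A$ of $\PL^=$, this rule yields all of $\mathcal K$.

To decide whether $\H$ entails $Q$ in $\L'$, close $\H$ under the rule instances that involve only subformulas of $\H\cup\set Q$. This takes polynomial time. On these subformulas, the characteristic function of the closure obeys the primal tables. Extend it to a valuation, choosing $0$ whenever there is a choice. A formula $A\to A$ that is not among the subformulas then gets value $1$ only if $A$ does. So all rules of $\L'$ preserve the value $1$, and $Q$ is derivable only if it is in the closure.
\end{proof}

\ph{Modus ponens.}
Take the values $0,1,2$, with $1$ and $2$ designated. Let $a\to a=\set{1,2}$ for every $a$, and let all other entries be $\set{0,1,2}$. In this logic, $\H\vdash Q$ exactly when $Q\in\H$ or $Q$ has the form $B\to B$. To refute any other $Q$, give it value $0$, give its antecedent value $2$ if $Q$ is an implication, and give all other formulas value $1$. The logic is finite-valued, intuitionistically sound and tractable, but it is not contained in $\F$ or in $\PD$. So neither theorem holds without modus ponens.

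\ph{Falsity and quantifiers.}
Our characterization of Flatting covers its positive propositional part. With $\bot$ present, the propositional logic of \cite{GB} is strictly weaker than $\F^=$; for example, $A\to\bot$ entails $A\to B$ only in the latter. We do not know whether quantified primal logic has a similar characterization. The proof of Lemma~\ref{l:cyclic} shifts each subformula separately, whereas the instances of a quantified formula would have to be shifted together.

\end{document}
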